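# Worst-case rates of a viscosity splitting method in Euclidean spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Li proved strong convergence of a viscosity splitting method for a common solution of an equilibrium problem, a monotone inclusion and a fixed point problem. We study the residual that it can guarantee at step $n$ in $\mathbb R^d$, $d\ge2$, for normalized problems and parameters varying in fixed compact ranges. Suppose that the steps are exact and that the viscosity weights $\alpha_n$ decrease to zero, with $n\alpha_n$ nondecreasing. Then the worst case over affine problems and parameter choices has the exact order $\alpha_n^{2^{1-d}}$, with constants independent of $d$. For nonlinear problems we prove an upper bound of order $\alpha_n^{2^{-200d}}$, without assuming an error bound. The best uniform exponent is therefore $2^{-\Theta(d)}$.

**Keywords:** Convex feasibility problem, equilibrium problem, splitting method, asymptotic regularity, lower bound.

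**2010 MSC:** 47H05, 47H09, 47J25, 90C33.

## 1. Introduction

In a convex feasibility problem one looks for a common point of several closed convex sets. Often the sets are known only through operators, and a trial point is judged by how far these operators move it. Zhang and Li [15] treated three such sets: the equilibria of a bifunction, the zeros of a sum of two monotone operators, and the fixed points of a strict pseudocontraction. Their method applies the three operators in turn and adds a viscosity term of weight $\alpha_n$. Its step parameters may vary, provided that their increments tend to zero. Their theorem gives strong convergence, but no rate.

For one nonexpansive mapping, viscosity and Halpern iterations reach a residual of order $1/n$ in every dimension; see Sabach and Shtern [12], Lieder [10], and Dumitru and Leuştean [8]. Cheval [5] and Firmino and Leuştean [9] obtained uniform rates with varying step parameters, including the rate $1/n$ for particular schedules. They assume that the increments are summable. Other rates, such as those in [2, 3], rest on Hölder error bounds, whose constants depend on the problem. These results do not say what can be guaranteed when several operators are composed and their parameters vary as freely as in [15].

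We answer this question in $\mathbb R^d$ for bounded resolvent parameters. For affine problems the best exponent of $\alpha_n$ is exactly $2^{1-d}$, so each additional dimension halves it. The lower bound holds for nonincreasing $\alpha_n\to0$ with $n\alpha_n$ nondecreasing. It uses linear problems, depending on $n$, that satisfy every hypothesis of [15, Theorem 3.1]. For nonlinear problems we prove a uniform power rate with exponent $2^{-200d}$, which is optimal up to the factor $200$. We know of no earlier bound of either kind.

Some of the ideas have precedents. Sulaver [14] balances the quadratic loss of a small rotation against the viscosity weight in order to study vanishing resolvent parameters. The same balance is the first level of our example. Repeated square roots also occur in Sturm's error bounds for linear matrix inequalities [13]. Our selection of last indices resembles a device of Maingé [11]. The sequences in Lemma 2.4 are relatives of self-contracted curves [7], and its proof ends with a standard trace estimate for the rank; see [1].

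## 2. Preliminaries

Throughout, $H=\mathbb R^d$ with $d\ge2$. Fix $\nu>0$, $\kappa\in[0,1)$ and $\tau\in(0,1)$. As in [15], a *problem* consists of the following data.

- A nonempty closed convex set $C\subset H$.
- A bifunction $F:C\times C\to\mathbb R$ that vanishes on the diagonal and satisfies $F(x,y)+F(y,x)\le0$. It is upper hemicontinuous in $x$, and convex and lower semicontinuous in $y$.
- A mapping $A:C\to H$ with $\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2$, and a maximal monotone operator $B$ with domain in $C$.
- A mapping $S:C\to H$ with $\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(x-Sx)-(y-Sy)\|^2$.
- A $\tau$-Lipschitz mapping $f:H\to H$, a starting point $x_1\in H$ and errors $e_n\in H$.

Let $EP(F)$ be the set of $x\in C$ with $F(x,\cdot)\ge0$, and put
$$\Omega=EP(F)\cap(A+B)^{-1}(0)\cap\operatorname{Fix}S .$$
The problem is *normalized* if $\sum_n\|e_n\|\le1$ and some $p\in\Omega$ satisfies $\|x_1-p\|\le1$ and $\|f(p)-p\|\le1$. A change of scale normalizes any problem with $\Omega\neq\emptyset$ and summable errors.

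For $r>0$, let $T_rx$ be the unique $z\in C$ with $rF(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$. Put $J_s=(I+sB)^{-1}$ and $U_s=J_s(I-sA)$. The method of [15] is
$$
\begin{aligned}
z_n&=T_{r_n}x_n,\qquad y_n=J_{s_n}(z_n-s_nAz_n+e_n),\\
x_{n+1}&=\alpha_nf(x_n)+\beta_nx_n+\gamma_n\big(\delta_ny_n+(1-\delta_n)Sy_n\big).
\end{aligned}\tag{2.1}
$$
Fix $\gamma\in(0,\frac12)$, $0<\underline r\le\overline r$, $0<\underline s<\overline s<2\nu$ and $\overline\delta\in(\kappa,1)$. We always assume that
$$
\begin{gathered}
\alpha_n+\beta_n+\gamma_n=1,\qquad \alpha_n\ge0,\qquad \beta_n,\gamma_n\ge\gamma,\\
r_n\in[\underline r,\overline r],\qquad s_n\in[\underline s,\overline s],\qquad \delta_n\in[\kappa,\overline\delta].
\end{gathered}\tag{2.2}
$$
All control sequences allowed in [15] with $\{r_n\}$ bounded satisfy (2.2) for suitable constants.

The letters $c$ and $K$ denote positive constants that may change from line to line. They depend only on $\nu,\kappa,\tau$ and the constants in (2.2). **They do not depend on $d$, on $n$, or on the problem.**

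With $\bar x=P_Cx$, define the *residual*
$$\mathcal R(x)=\|x-T_1x\|+\|\bar x-U_\nu\bar x\|+\|\bar x-S\bar x\| .$$
It vanishes exactly on $\Omega$. We also put
$$\mu_n=\frac1n+\max_{n/2\le k\le n}\big(\alpha_k+\|e_k\|\big).$$
For a normalized problem, $\mu_n\le3$.

A problem is *affine* if $C$ is an affine subspace and the mappings $T_r$, $U_s$ and $S$ are affine. For example, this holds if $C=H$, $F(x,y)=\langle Mx,y-x\rangle$, and $M,A,B,S$ are affine. The contraction $f$ need not be affine.

The following facts are standard.

**Lemma 2.1.** *Let $r,r'>0$ and $s,s'\in(0,2\nu)$.*

*(a) $T_r$ is firmly nonexpansive and $\operatorname{Fix}T_r=EP(F)$.*

*(b) $I-S$ is monotone and $\frac2{1-\kappa}$-Lipschitz, and $\delta I+(1-\delta)S$ is nonexpansive for $\delta\in[\kappa,1)$.*

*(c) $\operatorname{Fix}U_s=(A+B)^{-1}(0)$, and*
$$\|U_sz-U_sz'\|^2\le\|z-z'\|^2-\Big(1-\frac s{2\nu}\Big)\|(z-U_sz)-(z'-U_sz')\|^2 .$$

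*(d) $\|T_rx-T_{r'}x\|\le|1-r/r'|\,\|x-T_{r'}x\|$ and $\|U_sz-U_{s'}z\|\le|1-s/s'|\,\|z-U_{s'}z\|$.*

*Proof.* For (a) see [6], and for (b) see [4]. The identity in (c) follows from the definition of $J_s$. Put $v=U_sz-U_sz'$, $h=z-z'-v$ and $a=Az-Az'$. Monotonicity of $B$ gives
$$\langle h,v\rangle\ge s\langle a,v\rangle\ge s\big(\nu\|a\|^2-\langle a,h\rangle\big)\ge-\frac s{4\nu}\|h\|^2 .$$
Expanding $\|v+h\|^2$ proves (c). Monotonicity of $F$ gives
$$\Big\langle T_rx-T_{r'}x,\ \frac{x-T_rx}r-\frac{x-T_{r'}x}{r'}\Big\rangle\ge0,$$
and the first estimate in (d) follows by the Cauchy–Schwarz inequality. The second follows in the same way from monotonicity of $B$. □

For $x\in H$, write $z=T_{r_n}x$ and $y=U_{s_n}z$, and define
$$
\begin{aligned}
g_n(x)&=(x-z,\ z-y,\ y-Sy)\in H^3,\\
Q_nx&=x-\gamma_n\big[(x-z)+(z-y)+(1-\delta_n)(y-Sy)\big].
\end{aligned}\tag{2.3}
$$
Thus $Q_n$ is one step of (2.1) with the viscosity term and the error removed.

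**Lemma 2.2.** *The function $\mathcal R$ is $K$-Lipschitz. For all $n$ and all $x,x'\in H$,*
$$c\,\mathcal R(x)\le\|g_n(x)\|\le K\mathcal R(x),\qquad \|Q_nx-x\|\le K\mathcal R(x),\tag{2.4}$$
$$\|Q_nx-Q_nx'\|^2\le\|x-x'\|^2-c\,\|g_n(x)-g_n(x')\|^2 .\tag{2.5}$$

*Proof.* All mappings in the definition of $\mathcal R$ are $K$-Lipschitz. By Lemma 2.1(d), replacing $T_1,U_\nu$ by $T_{r_n},U_{s_n}$ changes $\mathcal R(x)$ by at most a constant factor. Since $z\in C$, we have $\|\bar x-z\|\le\|x-z\|$. Hence $\|\bar x-U_{s_n}\bar x\|$ and $\|z-y\|$ differ by at most $2\|x-z\|$. Likewise, $\|\bar x-S\bar x\|$ and $\|y-Sy\|$ differ by at most $K(\|x-z\|+\|z-y\|)$. This proves (2.4).

Put $w=\delta_ny+(1-\delta_n)Sy$, so that $Q_nx=(1-\gamma_n)x+\gamma_nw$. Let $\Delta$ denote the difference between the values at $x$ and at $x'$. Lemma 2.1 gives
$$\|\Delta w\|^2\le\|\Delta y\|^2\le\|\Delta x\|^2-c\|\Delta(x-z)\|^2-c\|\Delta(z-y)\|^2 .$$
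We also have
$$\|Q_nx-Q_nx'\|^2=(1-\gamma_n)\|\Delta x\|^2+\gamma_n\|\Delta w\|^2-\gamma_n(1-\gamma_n)\|\Delta(x-w)\|^2 .$$
Now (2.5) follows, because $\gamma\le\gamma_n\le1-\gamma$ and $(1-\delta_n)(y-Sy)=(x-w)-(x-z)-(z-y)$. □

**Lemma 2.3.** *For a normalized problem, $\|x_k-p\|\le\rho:=1+(1-\tau)^{-1}$ for all $k$. If $n/2\le k\le n$ and $\|w-p\|\le\rho$, then*
$$\|x_{k+1}-Q_kx_k\|\le K\mu_n,\qquad \|x_{k+1}-x_k\|\le K\big(\mathcal R(x_k)+\mu_n\big),\tag{2.6}$$
$$\|x_{k+1}-w\|^2\le\|x_k-w\|^2-c\,\mathcal R(x_k)^2+K\big(\mathcal R(w)+\mu_n\big).\tag{2.7}$$
*Moreover,*
$$\min_{n/2\le k\le n}\mathcal R(x_k)\le K\sqrt{\mu_n}.\tag{2.8}$$

*Proof.* The first assertion follows by induction from
$$\|x_{k+1}-p\|\le\big(1-(1-\tau)\alpha_k\big)\|x_k-p\|+\alpha_k+\|e_k\| .$$
Next, $\|x_{k+1}-Q_kx_k\|\le\alpha_k\|f(x_k)-x_k\|+\|e_k\|$. Together with (2.4), this gives (2.6) and
$$\|x_{k+1}-w\|\le\|Q_kx_k-Q_kw\|+K\big(\mathcal R(w)+\mu_n\big).$$
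Every term here is at most $K$. Square this inequality, apply (2.5), and use
$$\|g_k(x_k)-g_k(w)\|^2\ge\tfrac12\|g_k(x_k)\|^2-\|g_k(w)\|^2 .$$
This proves (2.7). Summing (2.7) over $n/2\le k\le n$ with $w=p$ proves (2.8). □

The dimension enters the nonlinear estimate only through the next lemma.

**Lemma 2.4.** *Let $w_1,\dots,w_{m+1}\in\mathbb R^d$ satisfy $w_j\ne w_{j+1}$ for $j\le m$, and*
$$\|w_k-w_i\|\le\|w_j-w_i\|\qquad\text{whenever } i<j<k .$$
*Then $m\le183d$.*

*Proof.* Translate the points so that $w_{m+1}=0$. Put $v_j=w_{j+1}-w_j$ and $\ell_j=\|v_j\|$. All points after $w_i$ lie within distance $\ell_i$ of $w_i$, and $0$ is a nearest one among them. Hence, for $i\le m$ and $i<j\le m$,
$$\|w_i\|\le\ell_i,\qquad \ell_j\le2\ell_i,\qquad 2\langle w_i,w_j\rangle\le\|w_j\|^2 .\tag{2.9}$$

Fix $i\le m-2$ and $z\in\{w_i,w_{i+1}\}$. The numbers
$$E_j=\|w_j-z\|^2-\|z\|^2=\|w_j\|^2-2\langle w_j,z\rangle,\qquad i+2\le j\le m+1,$$
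are nonincreasing, and $E_{m+1}=0$. Put $\Delta_j(z)=E_j-E_{j+1}\ge0$.

Let $k_1=i+2$. Let $k_{b+1}$ be the first $k\in(k_b,m]$ with $\ell_k\le\ell_{k_b}/2$, as long as there is one. These indices cut $[i+2,m]$ into blocks. On the block starting at $k_b$ we have $\ell_j>\ell_{k_b}/2$, and the numbers $\Delta_j(z)$ sum to at most $E_{k_b}$. Therefore
$$\sum_{j=i+2}^m\frac{\Delta_j(z)^2}{\ell_j^2}\le4\Theta^2,\qquad\text{where }\ \theta_b=\frac{E_{k_b}}{\ell_{k_b}}\ge0,\quad \Theta=\Big(\sum_b\theta_b^2\Big)^{1/2}.\tag{2.10}$$

Put $h_b=w_{k_b}/\ell_{k_b}$. By (2.9), $\|h_b\|\le1$ and $2\langle h_a,h_b\rangle\le2^{a-b}$ for $a<b$. Since the $\theta_b$ are nonnegative,
$$\Big\|\sum_b\theta_bh_b\Big\|^2\le\Theta^2+\sum_{a<b}2^{a-b}\theta_a\theta_b\le2\Theta^2 .$$
We also have $\theta_b\le\ell_{k_b}-2\langle h_b,z\rangle$ and $\sum_b\ell_{k_b}^2\le\frac{16}3\ell_i^2$. Multiplying the first of these inequalities by $\theta_b$ and summing, we obtain
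$$\Theta\le\frac4{\sqrt3}\,\ell_i+2\sqrt2\,\|z\| .\tag{2.11}$$

Now $2\langle v_i,v_j\rangle=\Delta_j(w_{i+1})-\Delta_j(w_i)$ is a difference of nonnegative numbers, so
$$4\langle v_i,v_j\rangle^2\le\Delta_j(w_i)^2+\Delta_j(w_{i+1})^2 .$$
Since $\|w_i\|\le\ell_i$ and $\|w_{i+1}\|\le2\ell_i$, (2.10) and (2.11) give
$$\sum_{j=i+2}^m\frac{\langle v_i,v_j\rangle^2}{\ell_i^2\ell_j^2}\le\Big(\frac4{\sqrt3}+2\sqrt2\Big)^2+\Big(\frac4{\sqrt3}+4\sqrt2\Big)^2<90 .$$
Let $\Gamma$ be the Gram matrix of the unit vectors $v_j/\ell_j$. We have shown that $\sum_{j>i}\Gamma_{ij}^2\le91$ for every $i$. As $\Gamma$ has rank at most $d$,
$$m^2=(\operatorname{tr}\Gamma)^2\le d\sum_{i,j}\Gamma_{ij}^2\le183\,dm .\qquad\square$$

## 3. Main results

The two upper bounds require no condition on the increments of the parameters.

**Theorem 3.1.** *Let $\{x_n\}$ be generated by (2.1) for a normalized problem in $\mathbb R^d$, and assume (2.2). Then, for every $n$,*
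$$\mathcal R(x_n)+\|x_{n+1}-x_n\|\le K\mu_n^{\,2^{-200d}} .$$

*Proof.* By (2.6), it suffices to estimate $\mathcal R(x_n)$. Write $\mu=\mu_n$ and $M=200d$. Let $L\ge2$ be a constant that is large compared with those of Section 2, and define
$$\lambda_0=\mu,\qquad \lambda_{j+1}=L\sqrt{\lambda_j}.$$
Since $\mu\le L^2$, this sequence is nondecreasing. Also $\lambda_j\le L^2\mu^{2^{-j}}$. We show that $\mathcal R(x_n)\le\lambda_M$.

Suppose not. For $1\le j\le M$, let $t_j$ be the last $k\in[n/2,n]$ with $\mathcal R(x_k)\le\lambda_j$. These indices exist by (2.8), and $t_1\le\dots\le t_M<n$. Put $w_j=x_{t_j+1}$. By (2.6) and the Lipschitz continuity of $\mathcal R$,
$$\lambda_j<\mathcal R(w_j)\le K\lambda_j,\tag{3.1}$$
where $K$ does not depend on $L$. We also have $\mathcal R(w_j)\le K$. Hence, for large $L$ and $j<M$,
$$\mathcal R(w_j)\le K\sqrt{\lambda_j}\le\lambda_{j+1}<\mathcal R(w_{j+1}).$$
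In particular $w_j\ne w_{j+1}$.

Let $i<M$ and $t_{i+1}<k\le n$. Then $\mathcal R(x_k)^2>L^2\lambda_i$. For large $L$, (2.7) and (3.1) give
$$\|x_{k+1}-w_i\|^2\le\|x_k-w_i\|^2-(cL^2-K)\lambda_i\le\|x_k-w_i\|^2 .$$
So $\|w_j-w_i\|$ is nonincreasing in $j>i$. Lemma 2.4 now gives $200d-1\le183d$, a contradiction. □

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, suppose that the problem is affine. Then, for every $n$,*
$$\mathcal R(x_n)+\|x_{n+1}-x_n\|\le K\mu_n^{\,2^{1-d}} .$$

*Proof.* Again it suffices to estimate $\mathcal R(x_n)$. Write $\mu=\mu_n$ and translate so that $p=0$. Then all $g_k$ and $Q_k$ are linear. By (2.4), the seminorm $N(x)=\|g_1(x)\|$ is comparable to $\mathcal R(x)$ and to every $\|g_k(x)\|$. Choose an orthonormal basis $b_1,\dots,b_d$ in which
$$N(x)^2=\sum_j\omega_j^2\langle x,b_j\rangle^2,\qquad 0\le\omega_1\le\dots\le\omega_d\le K .$$
Let $P_j$ be the orthogonal projection onto the span of $b_j,\dots,b_d$. By (2.8), there is $t\in[n/2,n]$ with $N(x_t)\le K\sqrt\mu$. Put
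$$\lambda_j=\mu+\max_{t\le k\le n}N\big((I-P_{j+1})x_k\big),\qquad 0\le j\le d-1 .$$
Then $\lambda_0=\mu$ and $\mu\le\lambda_j\le K$.

We first estimate the $\lambda_j$. For $1\le j\le d$,
$$P_jx_{k+1}=P_jQ_kP_jx_k+P_j(Q_k-I)(I-P_j)x_k+P_j(x_{k+1}-Q_kx_k).$$
Apply (2.5), (2.4) and (2.6) to the three terms, in that order. For $t\le k<n$ we get
$$\|P_jx_{k+1}\|\le(1-c\omega_j^2)\|P_jx_k\|+K\lambda_{j-1},$$
where $c\omega_j^2\le1$. If $\omega_j>0$, induction gives
$$\|P_jx_k\|\le\max\big\{\|P_jx_t\|,\ K\lambda_{j-1}/\omega_j^2\big\},\qquad t\le k\le n .\tag{3.2}$$
We have $\omega_j\|P_jx_t\|\le N(x_t)\le K\sqrt\mu$ and $\|P_jx_k\|\le\rho$. Whichever term gives the maximum in (3.2), it follows that
$$\omega_j\|P_jx_k\|\le K\sqrt{\lambda_{j-1}},\qquad t\le k\le n .\tag{3.3}$$
This is also true if $\omega_j=0$. Hence, for $1\le j\le d-1$,
$$\lambda_j\le\lambda_{j-1}+K\sqrt{\lambda_{j-1}}\le L\sqrt{\lambda_{j-1}}$$
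with a constant $L\ge1$. Therefore
$$\lambda_j\le L^2\mu^{2^{-j}},\qquad 0\le j\le d-1 .\tag{3.4}$$

Put $b=b_d$, $\omega=\omega_d$ and $\xi_k=\langle x_k,b\rangle$. Since $N(x_n)\le\lambda_{d-1}+\omega|\xi_n|$, it remains to prove that
$$\omega|\xi_n|\le K\mu^{2^{1-d}} .\tag{3.5}$$
Let $\eta>0$ be a small constant, chosen below. If $\omega_{d-1}\ge\eta\omega$, then (3.5) follows from (3.3) with $j=d-1$ and (3.4). If $\omega\ge\eta$, then (3.2) with $j=d$ gives
$$\omega|\xi_n|\le K\max\{\sqrt\mu,\lambda_{d-1}\},\tag{3.6}$$
which implies (3.5) because $d\ge2$.

Finally, suppose that $\omega_{d-1}<\eta\omega$ and $\omega<\eta$. Let $G$ be one of the three components of $g_k$. In the notation of (2.3), Lemma 2.1 shows that $\langle x-z,x\rangle$, $\langle z-y,z\rangle$ and $\langle y-Sy,y\rangle$ are nonnegative. Since $\|x-z\|+\|x-y\|\le KN(x)$,
$$\langle Gx,x\rangle\ge-KN(x)^2\qquad\text{for all }x\in H .$$
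Write $Gb=\theta b+\theta'v$, where $\theta'\ge0$ and $v$ is a unit vector orthogonal to $b$. Then $\|Gv\|\le K\omega_{d-1}$ and $N(b-v)\le2\omega$. Taking $x=b-v$ above, we find
$$\theta-\theta'\ge-K(\omega^2+\omega_{d-1})\ge-K\eta\omega ,$$
with $K$ independent of $\eta$. Consequently
$$\|Gb\|\le|\theta|+\theta'\le2\langle Gb,b\rangle+K\eta\omega .$$
By (2.3), $I-Q_k$ is a combination of the three components with coefficients in $[c,1]$. Also $\|g_k(b)\|$ is comparable to $\omega$. For a sufficiently small constant $\eta$ we conclude that
$$c\omega\le1-\langle Q_kb,b\rangle\le K\omega\le1 .$$
The decomposition of $P_dx_{k+1}$ used above now gives
$$|\xi_{k+1}|\le(1-c\omega)|\xi_k|+K\lambda_{d-1},\qquad t\le k<n .$$
This implies (3.6), and hence (3.5). □

We next show that Theorem 3.2 cannot be improved. From now on the weights $\alpha_n,\beta_n,\gamma_n$ are given, satisfy (2.2), and
$$\alpha_n>0,\qquad \alpha_n\to0,\qquad \{\alpha_n\}\text{ is nonincreasing},\qquad \{n\alpha_n\}\text{ is nondecreasing}.\tag{3.7}$$
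Examples are $\alpha_n=a(n+1)^{-\theta}$ with $0<\theta\le1$ and small $a>0$. Condition (3.7) implies that $\alpha_n\ge\alpha_1/n$, that $\sum_n\alpha_n=\infty$, and that $\alpha_k\le2\alpha_n$ for $k\ge n/2$. The constants $c$ and $K$ may now depend on $\alpha_1$ too.

**Theorem 3.3.** *Assume (3.7), and let $r_k=\underline r$ and $\delta_k=\overline\delta$ for all $k$.*

*(a) There is $n_0$, independent of $d$, with the following property. For every $n\ge n_0$ and $d\ge2$, there are an eventually constant sequence $\{s_k\}\subset[\underline s,\overline s]$ and a normalized affine problem in $\mathbb R^d$ such that*
$$\min\big\{\mathcal R(x_n),\ \|x_{n+1}-x_n\|\big\}\ge c\,\alpha_n^{\,2^{1-d}} .\tag{3.8}$$
*In this problem $C=H$, $B=0$, $S=I$, $e_k=0$ and $f\equiv x_1$.*

*(b) For every $d\ge2$ there is a single sequence $\{s_k\}\subset[\underline s,\overline s]$ with $|s_{k+1}-s_k|\to0$ such that, for infinitely many $n$, some problem of this kind satisfies (3.8).*

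*Proof.* The iterate will pass from one coordinate axis to the next by faster and faster rotations. The step size decides which rotations are active.

Write $\alpha=\alpha_n$. Let $\varepsilon>0$ be a small constant; the constants $K$ below do not depend on it. For use in (b), we allow $s_1,\dots,s_{m-1}$ to be prescribed. For (a), take $m=1$. Assume for now that
$$2^d\sqrt\alpha\le\varepsilon^2,\qquad \prod_{m\le k<n/2}(1-\alpha_k)\le\varepsilon .\tag{3.9}$$
Put
$$\omega_j=\varepsilon\,2^{j-d}\alpha^{2^{-j}},\qquad 1\le j\le d-1 .$$
Then $\omega_{j+1}\ge2\omega_j$ for $j\le d-2$, and
$$\alpha\le\varepsilon\omega_1,\qquad \omega_1^2\le\varepsilon^2\alpha,\qquad \sum_{j=1}^{d-2}\frac{\omega_{j+1}^2}{\omega_j}\le2\varepsilon,\qquad \sum_{j=1}^{d-1}\sqrt{\omega_j}\le3\sqrt\varepsilon .\tag{3.10}$$

*The operators.* Let $b_1,\dots,b_d$ be the standard basis. Define the skew operators
$$E_jx=\langle x,b_j\rangle b_{j+1}-\langle x,b_{j+1}\rangle b_j,\qquad Z_0=\sum_{j\text{ even}}\omega_jE_j,\qquad Z_1=\sum_{j\text{ odd}}\omega_jE_j,$$
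where $1\le j\le d-1$. Put $D=-Z_0^2-Z_1^2$ and
$$q(x)=\langle Dx,x\rangle=\|Z_0x\|^2+\|Z_1x\|^2 .$$
With $\omega_0=\omega_d=0$, we have $Db_j=(\omega_{j-1}^2+\omega_j^2)b_j$. In particular $\|D\|\le\varepsilon^2$.

Define skew operators $V,W$ by $V+\underline sW=Z_0$ and $V+\overline sW=Z_1$. There is a constant $a$, depending only on $\underline s$ and $\overline s$, with $\|Vx\|,\|Wx\|\le a\sqrt{q(x)}$. Put $\Lambda=(1+\nu)(1+a)^2$, take $\varepsilon\le1/\Lambda$, and set
$$X_1=\Lambda D-V,\qquad X_2=\Lambda D-W,\qquad Y=I-X_1 .$$
For $i=1,2$ we have $\langle X_ix,x\rangle=\Lambda q(x)$ and $\|X_ix\|\le(1+a)\sqrt{q(x)}$. Hence $\|X_1\|<1$, so $Y$ is invertible, and
$$\langle X_ix,Yx\rangle\ge\big(\Lambda-(1+a)^2\big)q(x)\ge\nu\|X_ix\|^2 .$$
Thus $X_1Y^{-1}$ and $X_2Y^{-1}$ are both $\nu$-inverse-strongly monotone. Take
$$F(x,y)=\underline r^{-1}\langle X_1Y^{-1}x,y-x\rangle,\qquad A=X_2Y^{-1},\qquad f\equiv x_1=b_1,$$
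together with $C=H$, $B=0$, $S=I$ and $e_k=0$. This is a normalized affine problem with $p=0$.

Since $I+X_1Y^{-1}=Y^{-1}$, we have $T_{\underline r}=Y$ and
$$U_sT_{\underline r}=Y-sX_2=I+(V+sW)-\Lambda(1+s)D .$$
So (2.1) becomes $x_{k+1}=\Psi_k(x_k)$, where
$$\Psi_k(x)=x+\alpha_k(b_1-x)+\gamma_k(V+s_kW)x-\gamma_k\Lambda(1+s_k)Dx .\tag{3.11}$$
Because $U_{s_k}T_{\underline r}$ is linear and nonexpansive, $\Psi_k$ is $(1-\alpha_k)$-Lipschitz and $\|x_k\|\le1$ for all $k$.

*The step sizes.* Let $\sigma_j=\underline s$ for even $j$ and $\sigma_j=\overline s$ for odd $j$. Working backwards from the index $n-1$, lay out adjacent blocks of indices in the order
$$\mathcal I_1,\ \mathcal J_1,\ \mathcal I_2,\ \mathcal J_2,\ \dots,\ \mathcal J_{d-2},\ \mathcal I_{d-1}.$$
The block $\mathcal I_j$ has $\lceil\omega_j^{-1/2}\rceil$ indices, and on it $s_k$ moves from $\sigma_{j-1}$ to $\sigma_j$ in equal steps. On $\mathcal J_j$ we put $s_k=\sigma_j$. Given its right endpoint, $\mathcal J_j$ is the shortest block with
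$$\omega_j\sum_{k\in\mathcal J_j}\gamma_k\ge\frac\pi2 .$$
Thus $|\mathcal J_j|\le K/\omega_j$. The total length of the blocks is at most $K/\omega_1\le K\varepsilon/\alpha\le K\varepsilon n$. For small $\varepsilon$, their first index $t$ therefore satisfies $t\ge n/2$. Finally, put $s_k=\underline s$ for $m\le k<t$, and $s_n=\sigma_{d-1}$.

*The trajectory.* Since $Z_0b_1=0$ and $\omega_1^2\le\varepsilon^2\alpha_k$ for $k\le n$, (3.11) gives
$$\|x_{k+1}-b_1\|\le(1-\alpha_k)\|x_k-b_1\|+K\varepsilon^2\alpha_k,\qquad m\le k<t .$$
By (3.9), it follows that $\|x_t-b_1\|\le K\varepsilon$.

On all the blocks we have $\alpha_k\le2\alpha$. For $k\in\mathcal I_j$, the operator $V+s_kW$ is a convex combination of $Z_0$ and $Z_1$, so $\|\Psi_k(b_j)-b_j\|\le K\omega_j$. As $\Psi_k$ is nonexpansive, the distance from the iterate to $b_j$ increases by at most $K\sqrt{\omega_j}$ during $\mathcal I_j$.

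On $\mathcal J_j$, compare $x_k$ with
$$u_k=\cos\phi_k\,b_j+\sin\phi_k\,b_{j+1},$$
where $\phi_k=0$ at the start of the block and $\phi_{k+1}=\phi_k+\gamma_k\omega_j$. On the plane of $b_j$ and $b_{j+1}$, the operator $V+\sigma_jW$ equals $\omega_jE_j$, and $D$ has norm at most $2\omega_{j+1}^2$. Hence
$$\|\Psi_k(u_k)-u_{k+1}\|\le K(\alpha+\omega_{j+1}^2).$$
After the last step of the block, the angle lies in $[\pi/2,\pi/2+\omega_j]$. So the distance to $b_{j+1}$ after $\mathcal J_j$ exceeds the distance to $b_j$ before it by at most
$$K\,\frac{\alpha+\omega_{j+1}^2}{\omega_j}+\omega_j .$$
Add these estimates and use (3.10). For small $\varepsilon$ we obtain
$$\|x_n-b_{d-1}\|\le K\sqrt\varepsilon\le\tfrac12 .$$

Since $s_n=\sigma_{d-1}$, (3.11) now gives
$$\langle x_{n+1}-x_n,b_d\rangle\ge\frac\gamma2\,\omega_{d-1}-\alpha-K\omega_{d-1}^2\ge\Big(\frac\gamma2-K\varepsilon\Big)\omega_{d-1}.$$
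By (2.4) and (3.10), we also have
$$K\mathcal R(x_n)\ge\|Q_nx_n-x_n\|\ge\|x_{n+1}-x_n\|-2\varepsilon\omega_{d-1}.$$
Fix a sufficiently small $\varepsilon$. Since $\omega_{d-1}=\frac\varepsilon2\alpha^{2^{1-d}}$, this proves (3.8) under assumption (3.9).

*Proof of (a).* Take $m=1$ and $s_k=s_n$ for $k>n$. The second condition in (3.9) holds for all large $n$. Let $d_n$ be the largest integer satisfying the first. Then $2^{1-d_n}\le4\varepsilon^{-2}\sqrt\alpha$, so for all large $n$ we have $d_n\ge2$ and $\alpha^{2^{1-d_n}}\ge\frac12$.

The case $d\le d_n$ has been proved. If $d>d_n$, use the example of dimension $d_n$ on a subspace, and extend $X_1$ and $X_2$ by zero. The left side of (3.8) is then bounded below by a positive constant, which suffices.

*Proof of (b).* Fix $d$. For each $m$, (3.9) holds for all large $n$. The increments of $s_k$ on the blocks are at most
$$(\overline s-\underline s)\sqrt{\omega_{d-1}}\le K\alpha_n^{2^{-d}} .$$
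We choose indices $n_1<n_2<\cdots$ inductively. After applying the construction with $n=n_i$, return $s_k$ to $\underline s$ in $i$ equal steps. Let $m$ be the next index, and choose $n_{i+1}$ so large that (3.9) holds. The resulting sequence has increments tending to zero, and (3.8) holds at each $n_i$ for the corresponding problem. □

Let $\mathcal W(n,d)$ be the supremum of $\mathcal R(x_n)$ over all normalized problems in $\mathbb R^d$ with $e_k=0$, and all $r_k,s_k,\delta_k$ as in (2.2). Let $\mathcal W_{\rm aff}(n,d)$ be the same supremum over affine problems. In this setting (3.7) gives $\mu_n\le K\alpha_n$, so the three theorems have the following consequence.

**Corollary 3.4.** *Assume (3.7). For all $n\ge n_0$ and $d\ge2$,*
$$c\,\alpha_n^{2^{1-d}}\le\mathcal W_{\rm aff}(n,d)\le K\alpha_n^{2^{1-d}},\qquad c\,\alpha_n^{2^{1-d}}\le\mathcal W(n,d)\le K\alpha_n^{2^{-200d}} .$$
*In particular, for any dimensions $d(n)\ge2$, we have $\mathcal W_{\rm aff}(n,d(n))\to0$ if and only if*
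$$\log_2\log(1/\alpha_n)-d(n)\to+\infty .$$

The proof of Theorem 3.1 also applies to feasibility problems with any finite number of operators.

**Corollary 3.5.** *Let $\Phi_1,\dots,\Phi_N$ be firmly nonexpansive mappings on $\mathbb R^d$ with a common fixed point within distance $1$ of $x_1$. Let $x_{n+1}=\Phi_{i_n}x_n$, where every index occurs in every $\ell$ consecutive steps. Then*
$$\max_i\|x_n-\Phi_ix_n\|\le K_\ell\,n^{-2^{-200d}},$$
*where $K_\ell$ depends only on $\ell$.*

*Proof.* Put $\mathcal R(x)=\max_i\|x-\Phi_ix\|$. Let $Q_k$ be the composition of the $k$-th group of $\ell$ mappings, and let $g_k(x)$ list its $\ell$ successive displacements, starting from $x$. Each $\Phi_i$ and each $I-\Phi_i$ is nonexpansive, and every index occurs in the group. Hence $\mathcal R$ is $1$-Lipschitz and (2.4) holds with constants depending only on $\ell$. Firm nonexpansiveness gives (2.5).

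The proofs of Lemma 2.3 and Theorem 3.1 now apply to the iterates at the starts of the groups, with $\mu_n=1/n$. Within a group, $\mathcal R$ increases by at most a factor $\ell+1$. □

**Remark 3.6.** The illustrations in [15, Remark 3.7] are set in $\mathbb R^3$ and $\mathbb R^{64}$. In these spaces the best exponents valid for all affine problems are $1/4$ and $2^{-63}$. By Theorem 3.3(b), the requirement in [15] that the increments tend to zero does not improve them. By contrast, (2.8) shows that under (3.7) and with exact steps, the best iterate with index in $[n/2,n]$ has residual $O(\sqrt{\alpha_n})$ in every dimension. The loss is therefore specific to the last iterate.

**Remark 3.7.** The lower bounds concern guarantees that are uniform over problems, since the example depends on $n$. For nonlinear problems we have located the best exponent between $2^{-200d}$ and $2^{1-d}$, but have not determined its exact value.
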